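\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,graphicx}
\usepackage{hyperref}

\newcommand{\A}{\mathbb{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\aeq}{\approx_{\mathtt{C}}}
\newcommand{\fix}{\curlywedge_{\mathtt{C}}}
\newcommand{\new}{\mbox{\reflectbox{\textsf{N}}}}
\newcommand{\Perm}{\mathrm{Perm}}
\newcommand{\pr}{\mathtt{p}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\sh}[1]{\lVert #1\rVert}

\begin{document}
\title{Optimal Exponents for Ground Counterexamples Modulo Commutativity
in Languages with Binders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Exponents for Ground Counterexamples Modulo Commutativity}
\institute{}
\maketitle

\begin{abstract}
The calculus of permutation fixed-point constraints of Caires-Santos,
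Fern\'andez and Nantes-Sobrinho is complete for commutative nominal algebras.
Its completeness proof refutes a judgement with an orbit of size $|G|$, where
$G$ is the group generated by the constraints on a variable. We determine how
far this can be improved when the counterexample has to be a ground term, for
signatures of free and commutative symbols with a binary symbol of each kind.
We first characterise the judgements that have a ground counterexample. They
have one of size $|G|$, up to a polynomial factor, and we construct judgements
with exponentially large $G$ that require size $|G|^{1-\varepsilon}$. If equal
subterms are counted once, the optimal exponent is exactly $1/2$: a construction
guided by the irreducible representations of $G$ achieves $\sqrt{|G|}$ up to a
polynomial factor, and $|G|^{1/2-\varepsilon}$ can be necessary. For judgements
on $n$ atoms whose groups have orbits of size less than $16$, the worst case
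with sharing is $2^{n/8+o(n)}$, again up to a polynomial factor.
\end{abstract}

\section{Introduction}

When a proof assistant cannot establish an equation between terms with binders,
the most useful answer it can give is a counterexample: a ground instance that
satisfies the hypotheses and falsifies the equation. In the nominal
approach~\cite{GP02,UPG04} the hypotheses are usually freshness constraints,
and counterexamples are easy to find. It is enough to replace each variable by
a suitably tagged list of the atoms that may occur in it.

Commutative operators call for richer hypotheses. The term $a+b$ is unchanged
by the swapping $(a\ b)$, although neither atom is fresh for it. This led to
\emph{fixed-point constraints} $\pi\fix X$, which require the permutation $\pi$
to fix the instances of $X$~\cite{AFN20}. Caires-Santos, Fern\'andez and
Nantes-Sobrinho~\cite{CFN25} gave a calculus for contexts of such constraints,
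sound and complete for commutative nominal algebras. Its variable rule tests
membership in the group $G$ generated by the constraints. To show that nothing
else follows, they interpret $X$ as the $G$-orbit of a tuple of atoms.

This orbit has $|G|$ elements, which may be exponential in the number of atoms,
and it belongs to a powerset algebra. For reasoning about syntax one would like
two improvements. Can the countermodel be replaced by a term? And can that term
be substantially smaller than $|G|$? Sometimes it can. A complete binary sum of
$n$ atoms has $2n-1$ nodes and a symmetry group of order $2^{n-1}$.

\paragraph*{Contributions.}
We answer both questions for signatures of free and commutative symbols that
contain a binary symbol of each kind. A judgement has a ground counterexample
if and only if it remains underivable after the atoms moved by elements of odd
order are declared fresh (Theorem~\ref{thm:ground}). Our main results concern
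the size of the smallest counterexample, measured either by its number of nodes
or by its number of distinct subterms. In the table, $G$ is the largest group
attached to a variable, $n$ is the number of atoms, $\varepsilon>0$ is
arbitrary, and upper bounds omit a factor polynomial in the length of the
judgement.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\hline
Measure & Contexts & Always suffices & Can be necessary\\
\hline
nodes & all & $|G|$ & $|G|^{1-\varepsilon}$\\
distinct subterms & all & $|G|^{1/2}$ & $|G|^{1/2-\varepsilon}$\\
distinct subterms & orbits of size $<16$ & $2^{n/8}$ & $2^{n/8-13\sqrt n}$\\
distinct subterms & all & $2^{3n/16}$ & $2^{n/8-13\sqrt n}$\\
\hline
\end{tabular}
\end{center}
Thus, without sharing, no fixed power of $|G|$ can be saved over writing out the
whole orbit (Theorem~\ref{thm:tree}). With sharing, a square root can always be
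saved (Theorem~\ref{thm:upper}), and no more (Theorem~\ref{thm:dag}). Only the
last row leaves a gap in the exponent.

The lower bounds hold for judgements $\Upsilon\vdash\pi\cdot X\aeq X$ in one
variable, whose groups have exponential order and orbits of size bounded in
terms of $\varepsilon$. They remain true when associative-commutative symbols
are available. Their proof uses commutators to show that some subterm of a
counterexample has few symmetries, so that many copies of it must be present.
The square-root bound comes from a procedure that modifies a term until its
orbit is about as small as the dimension of a given irreducible representation.

All proofs are given in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We recall the notions we need, following~\cite{CFN25} for the calculus
and~\cite{Gor80} for finite groups and their representations.

\subsubsection*{Nominal Syntax.}
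Terms are built from atoms $a\in\A$, suspensions $\pi\cdot X$, applications
$\mathtt f(t_1,\dots,t_r)$ and abstractions $[a]t$. Every function symbol is
either free or binary and commutative. We assume that the signature contains a
free binary symbol $\pr$ and a commutative symbol $+$. \emph{Tuples} are written
by nesting $\pr$. We let $o_i$ be the closed term $[a]\cdots[a]a$ with $i\ge1$
abstractions.

\subsubsection*{Ground Terms as Trees.}
By a \emph{tree} we mean a finite labelled rooted tree in which the children of
each node form either a list or a multiset, and in which atoms label only
leaves. Permutations act on trees by renaming atoms. A ground term determines a
tree in the locally nameless style~\cite{Cha12}: bound atoms become de Bruijn
indices, and the arguments of a commutative symbol become a multiset. Two ground
terms are $\alpha,\mathtt C$-equivalent exactly when their trees are equal. We
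identify a ground term with its tree, and its \emph{subterms} with its subtrees.

The \emph{size} $|t|$ is the number of nodes of $t$. The \emph{shared size}
$\sh t$ is the number of its distinct subtrees, that is, the number of nodes
left when equal subtrees are stored once. Clearly $\sh t\le|t|$.

\subsubsection*{Groups and Permutations.}
For a finite set $\Omega\subseteq\A$, let $\Perm(\Omega)$ be the group of
permutations that move only atoms of $\Omega$. If $K$ is a group of
permutations, $K\cdot t$ is the orbit of $t$ and $K_t$ is its stabiliser. A
ground term $t$ \emph{realises} $G\le\Perm(\Omega)$ if its set of free atoms is
$\Omega$ and $\Perm(\Omega)_t=G$.

A \emph{$2$-group} is a group whose order is a power of two. Each proper
subgroup of a $2$-group has index two in some larger subgroup. A $2$-group on
$n\ge1$ atoms has order less than $2^n$, and its elements have order at most
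$n$. The Sylow $2$-subgroups of the symmetric group on $2^e$ points are the
copies of the automorphism group $W_e$ of the complete binary tree of height
$e$.

Modules are over $\CC$, and $\CC[Y]$ is the permutation module of a finite
$K$-set $Y$. We write $b(K)$ for the largest dimension of an irreducible
$K$-module. Recall that $b(K)\le\sqrt{|K|}$, that $b(K\times K')=b(K)b(K')$, and
that $b(G)\le b(K)\le[K:G]\,b(G)$ for $G\le K$. We also use the following
consequence of~\cite[Theorem~5.4.10]{Gor80}, often called Roquette's lemma:
\emph{a $2$-group with no normal subgroup isomorphic to $C_2\times C_2$ has a
cyclic subgroup of index at most two.}

\subsubsection*{The Fixed-Point Calculus.}
A context $\Upsilon$ is a finite set of constraints $\pi\fix X$ under a list of
$\new$-quantified names. We take contexts to be normalised as in~\cite{CFN25}.
Such a context assigns to each variable $X$ a finite set $F_X$ of atoms declared
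fresh, which includes the quantified names, and a finite group $G_X$, which is
generated by the remaining constraints on $X$ and fixes $F_X$ pointwise.
Judgements $\Upsilon\vdash s\aeq t$ are derived by
\[
\frac{\pi'^{-1}\circ\pi\in\Perm(F_X)\circ G_X}
     {\Upsilon\vdash\pi\cdot X\aeq\pi'\cdot X}\ (\mathit{var})
\qquad
\frac{\Upsilon,c\vdash(a\ c)\cdot s\aeq(b\ c)\cdot t}
     {\Upsilon\vdash[a]s\aeq[b]t}\ (\mathit{ab})
\]
together with the axiom $a\aeq a$ and the congruence rules for $[a]$ and for
function symbols. The arguments of a commutative symbol may be matched in either
order. In $(\mathit{ab})$ the name $c$ is new, and $\Upsilon,c$ adds it to every
$F_X$.

A \emph{ground instance} of $\Upsilon$ is a substitution $\sigma$ such that, for
every variable $X$ under consideration, $X\sigma$ is ground, has no free atom in
$F_X$, and is fixed by $G_X$. It is a \emph{ground counterexample} to
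$\Upsilon\vdash s\aeq t$ if $s\sigma$ and $t\sigma$ are different trees. Its
size is the largest $|X\sigma|$, and its shared size is the largest
$\sh{X\sigma}$.

\section{Ground Completeness}\label{sec:ground}

In this section we determine which judgements have a ground counterexample. The
obstacle is that a commutative symbol offers only symmetries of order two, a
fact already exploited in~\cite{ACFN17} to solve fixed-point equations.

\begin{lemma}[Odd order]\label{lem:odd}
A permutation of odd order that fixes a ground term fixes each of its free
atoms.
\end{lemma}

\begin{example}
The judgement $\{(a\ b\ d)\fix X\}\vdash(a\ b)\cdot X\aeq X$ is not derivable,
because $(a\ b)$ is not a power of $(a\ b\ d)$. Yet it has no ground
counterexample, since $a$ and $b$ are fresh for every term fixed by $(a\ b\ d)$.
\end{example}

Every $2$-group, on the other hand, can be realised. We call the passage from
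$s$ to $s+g\cdot s$ a \emph{doubling}.

\begin{lemma}[Doubling]\label{lem:double}
Let $K\le\Perm(\Omega)$ with $|\Omega|=n\ge1$, let $s$ be a ground term, and let
$A=K_s$.
\begin{enumerate}
\item If $g\in K\setminus A$ and $g^2\in A$, then the stabiliser of
$s+g\cdot s$ in $K$ is $(A\cap gAg^{-1})\langle g\rangle$, and its order is
$2\,|A\cap gAg^{-1}|$.
\item If $A\le B\le K$ and $B$ is a $2$-group, then $\log_2[B:A]$ doublings,
each of which halves the $K$-orbit, turn $s$ into a term with stabiliser $B$.
\item Every $2$-group $G\le\Perm(\Omega)$ is realised by a term of size less
than $2n|G|$.
\end{enumerate}
\end{lemma}

The term in item~3 is a sum over the $G$-orbit of a tuple. It is the syntactic
form of the countermodel of~\cite{CFN25}.

\begin{definition}[Saturation]
Let $O_X$ be the set of atoms moved by some element of odd order of $G_X$. The
\emph{saturation} $\Upsilon^*$ of $\Upsilon$ is the context with
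$F^*_X=F_X\cup O_X$ in which $G^*_X$ is the group that $G_X$ induces outside
$O_X$.
\end{definition}

Conjugation preserves orders, so $O_X$ is $G_X$-invariant and $G_X^*$ is well
defined. It is a $2$-group, because the odd part of each element of $G_X$ acts
trivially outside $O_X$.

\begin{theorem}[Ground completeness]\label{thm:ground}
Let $\Upsilon\vdash s\aeq t$ be a judgement of length $\lambda$.
\begin{enumerate}
\item It has no ground counterexample iff $\Upsilon^*\vdash s\aeq t$ is
derivable.
\item For each of its variables $X$, let $\Omega_X$ be the set of its atoms
outside $F_X^*$, and let $r_X$ realise $G^*_X\le\Perm(\Omega_X)$. If there is a
ground counterexample, there is one of size $O(\lambda+\max_X|r_X|)$ and shared
size $O(\lambda+\max_X\sh{r_X})$.
\end{enumerate}
\end{theorem}

\section{Counterexamples with Sharing}\label{sec:upper}

By Theorem~\ref{thm:ground}, small counterexamples are obtained from small terms
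that realise $2$-groups. Sharing alone does not shrink the term of
Lemma~\ref{lem:double}(3), since its $|G|$ tuples are all different. Instead of
starting from a whole tuple, we will read atoms one at a time, and after each of
them discard the information that is no longer needed. What has to be kept is
described by an irreducible module.

Throughout the section, $K\le\Perm(\Omega)$ is a $2$-group, $|\Omega|=n\ge1$,
and terms are ground with free atoms in $\Omega$. Let $\sh t_K$ be the number of
trees that occur as a subterm of some member of $K\cdot t$.

\begin{definition}[Carrying a module]
A term $t$ \emph{carries} an irreducible $K$-module $V$ if $K_t$ fixes a
non-zero vector of $V$. By Frobenius reciprocity, this holds iff $V$ is a
constituent of $\CC[K\cdot t]$.
\end{definition}

A term that carries $V$ has an orbit of size at least $\dim V$. The next lemma
says that this minimum can almost be reached without enlarging the orbit on the
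way.

\begin{lemma}[Compression]\label{lem:compress}
If $s$ carries $V$, then some term $s'$ carries $V$ and satisfies
\[
|K\cdot s'|\le2n\dim V
\qquad\text{and}\qquad
\sh{s'}_K\le\sh s_K+n\,|K\cdot s|.
\]
\end{lemma}

Two kinds of doubling are used. One enlarges the stabiliser. The other moves it
into a prescribed subgroup of index two while keeping its order.

\begin{example}
Let $K$ be generated by $(a\ b)$ and $g=(a\ d)(b\ e)$, and let $V$ be spanned by
the vectors $a-b$ and $d-e$. The term $d$ has stabiliser $\langle(a\ b)\rangle$
and carries $V$. The term $d+g\cdot d$, that is, $d+a$, also carries $V$. Its
stabiliser $\langle g\rangle$ has the same order, but now lies in the
centraliser of $g$, over which $V$ splits into two lines.
\end{example}

Suppose that $G$ has index two in $K$, and let $\psi$ be the one-dimensional
$K$-module with kernel $G$. A term carries $\psi$ exactly when its stabiliser
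lies in $G$. There is a sequence of irreducible modules $V_0,\dots,V_n$, leading
from the trivial module to $\psi$, in which each $V_i$ is a constituent of
$V_{i-1}\otimes\CC[\Omega]$. We follow it by alternately pairing with an atom
and compressing. A suitable choice of the sequence gives the following bounds.

\begin{theorem}[Square-root bound]\label{thm:upper}
Every $2$-group $G$ on $n\ge1$ atoms is realised by a term $t$ with
\[
\sh t=O\bigl(n^5\,b(G)\bigr)\le O\bigl(n^5\sqrt{|G|}\bigr)
\qquad\text{and}\qquad
\sh t=O\bigl(n^6\,2^{3n/16}\bigr).
\]
If the orbits of $G$ have at most $8$ atoms, then also $\sh t=O(n^6\,2^{n/8})$.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

In this section we construct judgements all of whose counterexamples are large.
For a $2$-group $G\le\Perm(\Omega)$ and $\pi\in\Perm(\Omega)\setminus G$, let
$\mathcal J(G,\pi)$ be the judgement
\[
\{g_1\fix X,\dots,g_m\fix X\}\vdash\pi\cdot X\aeq X,
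\]
where $g_1,\dots,g_m$ generate $G$ and $m<|\Omega|$. Its length is polynomial in
$|\Omega|$. Its ground counterexamples are the terms fixed by $G$ and not by
$\pi$, and they exist by Lemma~\ref{lem:double}(3).

\subsection{A family of groups}

Fix integers $j,h\ge1$, and put $k=2h$ and $N=jh$. We use $n=2^{j+1}k$ atoms,
indexed by $\Omega=\{1,\dots,k\}\times\F_2^j\times\F_2$. The first coordinate of
an atom is its \emph{block}. For $u,v\in(\F_2^j)^k=\F_2^{2N}$ and $c\in\F_2^k$,
define the permutation
\[
\gamma(u,v,c):\ (i,\alpha,\beta)\longmapsto
(i,\ \alpha+u_i,\ \beta+v_i\cdot\alpha+c_i),
\]
where the dot between vectors is the standard bilinear form. Then
\begin{equation}\label{eq:mult}
\gamma(u,v,c)\circ\gamma(u',v',c')=
\gamma\bigl(u+u',\ v+v',\ c+c'+(v_i\cdot u'_i)_{i\le k}\bigr).
\end{equation}
The permutations $\gamma(0,0,c)$ form a central subgroup $Z$, which we identify
with $\F_2^k$. Let $\pi_0=(1,0,\dots,0)\in Z$, and let $\wt(c)$ be the number of
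non-zero entries of $c$.

Let $M$ be an $N\times N$ matrix over $\F_2$, and let $E=\F_2^N\times\F_2^N$.
For $e=(x,y)\in E$, put $u(e)=(x,Mx)$ and $v(e)=(M^{\top}y,y)$. Then
$v(e)\cdot u(e')=0$ for all $e,e'\in E$. By~\eqref{eq:mult}, every subspace
$S\subseteq E$ therefore gives a group
\[
G(S)=\{\gamma(u(e),v(e),c)\mid e\in S,\ \wt(c)\text{ even}\}
\]
of order $2^{k-1}|S|$, which does not contain $\pi_0$. Sending an element to its
parameter $e$ is a homomorphism onto $S$, which we call the \emph{projection}.

Commutators are recorded by alternating forms. For $w\in\F_4^k$, let
\[
\omega_w(e,e')=\sum_{i=1}^k
w_i\bigl(v_i(e)\cdot u_i(e')+v_i(e')\cdot u_i(e)\bigr),
\]
extended bilinearly to $E\otimes\F_4$. For binary $w$ we regard $\omega_w$ as a
form on $E$. Cut $M$ into $j\times j$ cells, and let $M_w$ be obtained by
multiplying the cell in row $p$ and column $q$ by $w_{h+p}+w_q$. Then
\[
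\omega_w\bigl((x,y),(x',y')\bigr)=y^{\top}M_w\,x'+y'^{\top}M_w\,x .
\]
Hence $\omega_w$ has rank $2\rk M_w$, and a subspace on which $\omega_w$
vanishes has codimension at least $\rk M_w$.

\begin{lemma}[Large ranks]\label{lem:rank}
Let $\mu(w)$ be the largest number of equal entries of $w$. The matrix $M$ can
be chosen so that, for every $w\in\F_4^k$,
\[
\rk M_w\ \ge\ j\cdot\min\{h,\ k-\mu(w)\}-36\sqrt N .
\]
\end{lemma}

From now on $M$ is such a matrix.

\subsection{Parities of a term}

We measure the progress made by a subterm through the information it holds about
the action of $Z$.

\begin{definition}[Parities]
The space of \emph{parities} of a tree $s$ is
\[
L(s)=Z_s^{\perp}=\{w\in\F_2^k\mid w\cdot c=0
\text{ for all }c\in Z\text{ that fix }s\}.
\]
\end{definition}

\begin{example}
Let $a$ and $b$ be atoms in blocks $1$ and $2$, and let $\bar a$ and $\bar b$ be
obtained by changing their last coordinate. Then $L(a)$ is spanned by
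$(1,0,\dots,0)$, and $L(\pr(a,b)+\pr(\bar a,\bar b))$ is spanned by
$(1,1,0,\dots,0)$.
\end{example}

\begin{lemma}[Properties of parities]\label{lem:parity}
Let $s$ be a tree.
\begin{enumerate}
\item (Root) If $s$ is fixed by $G(S)$ and not by $\pi_0$, then
$(1,\dots,1)\in L(s)$.
\item (Descent) If $\tau\ge1$ and $L(s)$ contains a vector of weight greater
than $\tau$, then there are a subterm $s'$ of $s$ and $w,w'\in L(s')$ with
$\wt(w)\le\tau$, $\wt(w')\le\tau$ and $\wt(w+w')>\tau$.
\item (Isotropy) If $B\le G(E)$ fixes $s$ and $w\in L(s)$, then $\omega_w$
vanishes on the projection of $B$.
\end{enumerate}
\end{lemma}

A counterexample must therefore assemble the parity of all blocks from parities
of fewer blocks. Halfway through, the forms have almost full rank, which forces
a subterm to have a large orbit.

\begin{theorem}[Lower bound with sharing]\label{thm:dag}
Every ground counterexample $t$ to $\mathcal J(G(E),\pi_0)$ satisfies
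$\sh t\ge2^{N-36\sqrt N}$. In particular:
\begin{enumerate}
\item For every $\varepsilon>0$ and infinitely many $n$, there is a judgement
$\mathcal J(G,\pi)$ on $n$ atoms, with $|G|=2^{\Theta_\varepsilon(n)}$ and orbits
of size $O_\varepsilon(1)$, whose ground counterexamples all satisfy
$\sh t\ge|G|^{1/2-\varepsilon}$.
\item For every positive multiple $n$ of $8$, there is a judgement
$\mathcal J(G,\pi)$ on $n$ atoms, with orbits of size at most $4$, whose ground
counterexamples all satisfy $\sh t\ge2^{n/8-13\sqrt n}$.
\end{enumerate}
\end{theorem}

\subsection{Terms without sharing}

A single form cannot give an exponent above $1/2$, since it always vanishes on a
subspace of half the dimension. Without sharing, however, we may count paths
instead of subterms. The stabiliser of a path is subject to the parities of all
the subterms along it, and Descent provides many of these, at different scales.
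If $S$ is a small random subspace of $E$, the corresponding forms vanish
together only on a small fraction of its dimensions.

\begin{theorem}[Lower bound without sharing]\label{thm:tree}
For every $\varepsilon>0$ and infinitely many $n$, there is a judgement
$\mathcal J(G,\pi)$ on $n$ atoms, with $|G|=2^{\Theta_\varepsilon(n)}$ and orbits
of size $O_\varepsilon(1)$, whose ground counterexamples all satisfy
$|t|\ge|G|^{1-\varepsilon}$.
\end{theorem}

We can now collect the results. Note that $|G_X^*|\le|G_X|$, and that the orbits
of $G_X^*$ have at most $8$ atoms if those of $G_X$ have fewer than $16$.

\begin{corollary}[Optimal exponents]\label{cor:main}
Consider a judgement of length $\lambda$ on $n$ atoms that has a ground
counterexample, and let $G$ be the largest of its groups $G_X$.
\begin{enumerate}
\item It has a ground counterexample of size $\lambda^{O(1)}|G|$.
\item It has one of shared size $\lambda^{O(1)}|G|^{1/2}$.
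\item If all orbits of all $G_X$ have fewer than $16$ atoms, it has one of shared
size $\lambda^{O(1)}2^{n/8}$.
\end{enumerate}
None of the exponents $1$, $1/2$ and $1/8$ can be replaced by a smaller constant,
even if a further factor $2^{o(n)}$ is allowed.
\end{corollary}

\begin{remark}\label{rem:scope}
The proofs of Theorems~\ref{thm:dag} and~\ref{thm:tree} apply to all trees, with
lists and multisets of any length. By flattening, they cover signatures with
associative and associative-commutative symbols. They do not apply to
representations that leave permutations suspended on shared subterms. There, the
term of Lemma~\ref{lem:double}(3) is described by a tuple and fewer than $n$
doublings. Our bounds measure the cost of evaluating those permutations away.
\end{remark}

\section{Related Work}

Ayala-Rinc\'on et al.~\cite{ACFN17} generate the solutions of fixed-point
equations modulo commutativity from cycles whose length is a power of two.
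Lemmas~\ref{lem:odd} and~\ref{lem:double}(3) are group versions of that idea.
Fixed-point constraints became primitive in~\cite{AFN20}, and the calculus and
the orbit countermodel are from~\cite{CFN25}. These works do not bound the size
of a term that separates two contexts.

Lower bounds for objects with prescribed symmetries have been studied in other
settings. Liebeck~\cite{Lie83} showed that a graph whose automorphism group is
the alternating group of degree $n$ needs exponentially many vertices. He and
Rossman~\cite{HR23}, extending~\cite{Ros19}, proved bounds of the form
$q^{\log_2k}$ for invariant formulas that multiply $k$ permutations of degree
$q$. Both bounds are $|G|^{o(1)}$ for the group $G$ concerned, as $n$ or $k$
grows. Splitting the children of a node into orbits, as we do for Descent, is
standard in that work on formulas. Hereditarily finite sets that track parities
are studied in connection with choiceless computation~\cite{DRR08,Pag23}. To our
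recollection, the separation of choiceless polynomial time from polynomial
time~\cite{Ope26} also uses commutators to control the action of a central
subgroup on such sets.

Several of our tools are classical. The groups $G(S)$ pair a code with its dual,
as in the quantum codes of Calderbank and Shor~\cite{CS96}. For $j=1$ they lie in
the power of the dihedral group that Neumann~\cite{Neu86} used to obtain
quotients of exponential permutation degree. Random alternating forms with no
large common isotropic subspace go back to Ol'shanskii~\cite{Ols78}, and
Lemma~\ref{lem:rank} uses an observation of Odlyzko~\cite{Odl88}. The proof of
Compression follows the usual induction showing that representations of
$p$-groups are monomial, with the added requirement that each step be carried out
on terms without enlarging an orbit. The sequence of modules is read off the
flattenings of a tensor, as in Nisan's construction of branching
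programs~\cite{Nis91}.

\section{Conclusion}

After saturation, the fixed-point calculus is complete for ground terms modulo
commutativity. In the worst case the smallest counterexample has size $|G|$, or
$\sqrt{|G|}$ with sharing, up to polynomial factors and arbitrarily small powers
of $|G|$. In particular, two unification problems in solved form can have
different ground solutions and yet agree on all ground terms below these
exponential sizes.

Two questions remain. For unrestricted orbits, the worst-case shared size has an
exponent between $n/8$ and $3n/16$, and we do not know its value. With an
associative-commutative symbol every finite permutation group can be realised,
and we do not know whether the square-root bound extends to all of them.

\appendix

\section{Proofs of Section~\ref{sec:ground}}

\begin{proof}[of Lemma~\ref{lem:odd}]
Let $\pi$ have odd order and fix the tree $t$. If the children of the root form
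a list, $\pi$ fixes each of them. Otherwise the root is a commutative symbol, so
$\pi$ permutes a set of at most two trees. Having odd order, it fixes each of
them. By induction, $\pi$ fixes every leaf. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:double}]
\begin{enumerate}
\item The stabiliser of $s+g\cdot s$ is that of the two-element set
$\{s,g\cdot s\}$. The subgroup fixing both elements is $A\cap gAg^{-1}$, and $g$
exchanges them.
\item If $A\ne B$, choose $g\in B\setminus A$ that normalises $A$ and has
$g^2\in A$. By item~1, the stabiliser of $s+g\cdot s$ is
$A\langle g\rangle\le B$, of order $2|A|$. Repeat.
\item Apply item~2 with $K=\Perm(\Omega)$ and $B=G$ to the tuple of all atoms of
$\Omega$. This tuple has size $2n-1$, and each doubling multiplies $|s|+1$ by
two. \qed
\end{enumerate}
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ground}]
By Lemma~\ref{lem:odd}, a ground term fixed by $G_X$ has no free atom in $O_X$.
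On terms with no free atom in $O_X$, the groups $G_X$ and $G_X^*$ act in the same
way. So $\Upsilon$ and $\Upsilon^*$ have the same ground instances.

Suppose that $\Upsilon^*\vdash s\aeq t$ is derivable. Then $s\sigma=t\sigma$ for
every ground instance $\sigma$, by induction on the height of the derivation. For
$(\mathit{var})$, both $\Perm(F_X^*)$ and $G_X^*$ fix $X\sigma$. For
$(\mathit{ab})$, rename the new name $c$ in the subderivation so that it does not
occur in $\sigma$. Then $\sigma$ is an instance of the extended context, and
equality of the instantiated premise gives equality of the two abstractions. The
other rules are immediate.

For the converse, and for item~2, we exhibit one instance that refutes the
judgement whenever $\Upsilon^*\vdash s\aeq t$ is underivable. The terms $r_X$
exist by Lemma~\ref{lem:double}(3); if $\Omega_X$ is empty, $o_1$ will do. Let
$X_1,\dots,X_m$ be the variables of the judgement. Let $H$ be the least integer
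greater than $m$ and than the heights of $s$, $t$ and all $r_X$. Put
\[
X_i\sigma=\pr(\pr(r_{X_i},o_i),o_H).
\]
This is a ground instance of $\Upsilon^*$. It has the stated sizes, because the
height of a tree is less than its shared size. Every $X_i\sigma$ has height
$H+1$.

Let $\vec c$ be a list of new names. Let $s',t'$ be terms of height less than
$H$ that use only $\vec c$ and the atoms and variables of the judgement. We show,
by induction on the height of $s'$, that $s'\sigma=t'\sigma$ implies
$\Upsilon^*,\vec c\vdash s'\aeq t'$.
\begin{itemize}
\item It is impossible that exactly one of $s',t'$ is a suspension. The instance
of the other term would have height less than $H$ if that term is ground, and at
least $H+2$ otherwise.
\item Let $s'=\pi\cdot X$ and $t'=\pi'\cdot Y$. The tags $o_i$ force $X=Y$, and
$\rho=\pi'^{-1}\circ\pi$ fixes $r_X$. So $\rho$ preserves $\Omega_X$ and acts on
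it as an element of $G_X^*$. All other atoms moved by $\rho$ lie in
$F^*_X\cup\vec c$. Hence $(\mathit{var})$ applies.
\item If neither is a suspension, then $s'$ and $t'$ are the same atom, or
applications of the same symbol, or abstractions. In the last two cases, equality
of the instances gives equality of the instantiated premises of the corresponding
rule, for one of the two matchings if the symbol is commutative. For
$(\mathit{ab})$ we extend $\vec c$ by a new name, which is not free in any
$X_i\sigma$. The induction hypothesis applies to the premises.
\end{itemize}
Taking $s'=s$, $t'=t$ and $\vec c$ empty completes the proof. \qed
\end{proof}

\section{Proofs of Section~\ref{sec:upper}}

\begin{proof}[of Lemma~\ref{lem:compress}]
We maintain a term $s$ with stabiliser $A=K_s$, a subgroup $J$ with
$A\le J\le K$, and an irreducible $J$-submodule $U\subseteq V$, such that
\[
[K:J]\cdot\dim U=\dim V
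\quad\text{and}\quad
A\text{ fixes a non-zero vector }v\in U .
\]
Initially $J=K$ and $U=V$. Let $R$ be the kernel of the action of $J$ on $U$, and
write $\bar g$ for the image of $g\in J$ in $\bar J=J/R\le\mathrm{GL}(U)$.

\emph{Case 1: $R\not\le A$.} The group $AR$ fixes $v$ and properly contains $A$.
By Lemma~\ref{lem:double}(2), one doubling replaces $A$ by a subgroup of $AR$ of
twice the order. We keep $J$ and $U$.

\emph{Case 2: $R\le A$, and $\bar J$ has a normal subgroup isomorphic to
$C_2\times C_2$.} This subgroup meets the centre of $\bar J$ non-trivially. By
Schur's lemma the only central involution is $-1$. So the subgroup is
$\{\pm1,\pm\bar g\}$, where $\bar g$ is a non-central involution. Each element of
$\bar J$ conjugates $\bar g$ to $\pm\bar g$. Hence the preimage $J'$ of the
centraliser of $\bar g$ has index two in $J$.

Let $U=U_+\oplus U_-$ be the decomposition into eigenspaces of $\bar g$. The
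elements of $J'$ preserve both summands, and the other elements of $J$ exchange
them. Thus $\dim U_+=\frac12\dim U$. Moreover, $U_+$ is irreducible over $J'$: a
proper non-zero submodule $W$ would give the proper $J$-submodule $W\oplus xW$,
for $x\in J\setminus J'$. Write $v=v_++v_-$. Replacing $\bar g$ by $-\bar g$ if
necessary, we may assume that $v_+\ne0$. The group $A\cap J'$ fixes $v_+$.

If $A\le J'$, we keep $s$ and continue with $J'$ and $U_+$.

Otherwise we compute $A\cap gAg^{-1}$. For $x\in A\cap J'$ we have
$g^{-1}xg\in xR\subseteq A$. For $x\in A\setminus J'$ the image of $g^{-1}xg$ is
$-\bar x$, which sends $v$ to $-v$, so $g^{-1}xg\notin A$. Therefore
$A\cap gAg^{-1}=A\cap J'$. In particular $g\notin A$, while $g^2\in R\le A$. By
Lemma~\ref{lem:double}(1), the stabiliser of $s+g\cdot s$ is
$(A\cap J')\langle g\rangle$. It has order $|A|$, lies in $J'$, and fixes $v_+$.
We continue with $s+g\cdot s$, $J'$ and $U_+$.

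\emph{Case 3: neither of the above.} We stop. By Roquette's lemma, $\bar J$ has
a cyclic subgroup of index at most two, so $|\bar J|\le2n$. Since $R\le A$,
\[
|K\cdot s|=[K:J]\,[J:A]\le2n\dim V .
\]

Each step of Case~1 or~2 halves $[J:A]$, so there are fewer than $n$ steps. The
order of $A$ never decreases. A doubling by an element of $K$ increases $\sh s_K$
by at most the size of the orbit of the new term, and this is at most the size of
the initial orbit. \qed
\end{proof}

We need a bound on the dimensions of irreducible modules in terms of the number
of atoms.

\begin{lemma}\label{lem:degree}
A $2$-group $P$ on $m$ atoms satisfies $b(P)\le2^{3m/8}$. If its orbits have at
most $8$ atoms, then $b(P)\le2^{m/4}$.
\end{lemma}

\begin{proof}
The group $P$ embeds in a product of groups $W_e$, one for each orbit of size
$2^e$, so it suffices to treat $W_e$. We have $b(W_0)=b(W_1)=1$. The dihedral
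group $W_2$ has one irreducible module of dimension $2$, and the others have
dimension $1$. An irreducible module of $W_3=W_2\wr C_2$ either extends some
$U\otimes U$ or is induced from some $U\otimes U'$ with $U\not\cong U'$. So
$b(W_3)\le4$. Finally, $W_e\times W_e$ has index two in $W_{e+1}$, whence
$2b(W_{e+1})\le(2b(W_e))^2$. It follows that $2b(W_e)\le8^{2^{e-3}}$ for $e\ge3$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
On each of its orbits, $G$ acts inside a Sylow $2$-subgroup of the symmetric
group. So it fixes a complete binary sum of the atoms of that orbit. The tuple
$t_D$ of these sums has size $O(n)$ and realises a $2$-group $D\ge G$ with the
same orbits as $G$. Write $t_D$ down in any way, and let $a_1,\dots,a_n$ be its
leaves from left to right. An element of $D$ that fixes $a_i$ fixes the subterms
on the path to $a_i$ and their siblings. Hence it preserves the set
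$\{a_1,\dots,a_i\}$.

Let $\kappa=1/4$ if the orbits of $G$ have at most $8$ atoms, and $\kappa=3/8$
otherwise. Put $d=\min\{2b(G),\ n\,2^{\kappa n/2}\}$. In Steps~1 and~2 we fix a
group $K$ with $G\le K\le D$ and $[K:G]=2$, and we let $\psi:K\to\{\pm1\}$ have
kernel $G$.

\paragraph*{Step 1: A sequence of small modules.}
Consider the tensor
\[
\Theta=\sum_{g\in K}\psi(g)\;g(a_1)\otimes\dots\otimes g(a_n)
\ \in\ \CC[\Omega]^{\otimes n}.
\]
Its summands involve distinct basis vectors, so $\Theta\ne0$. Also
$g\cdot\Theta=\psi(g)\Theta$ for $g\in K$. For $0\le i\le n$, view $\Theta$ as a
matrix with rows indexed by $\Omega^i$ and columns indexed by $\Omega^{n-i}$.
This matrix is a $K$-homomorphism
$\psi\otimes\CC[\Omega^{n-i}]\to\CC[\Omega^i]$. Let $U_i$ be its image. Then
$U_0$ is the trivial module and $U_n\cong\psi$. Splitting a column according to
the last atom of the row index gives $U_i\subseteq U_{i-1}\otimes\CC[\Omega]$.
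Going backwards from $V_n=U_n$, we can therefore choose irreducible constituents
$V_i$ of $U_i$ such that $V_i$ is a constituent of $V_{i-1}\otimes\CC[\Omega]$.

We claim that $\dim V_i\le d$. First, $\dim V_i\le b(K)\le2b(G)$. Next, let
$0<i<n$, and let $K'$ be the setwise stabiliser of $\{a_1,\dots,a_i\}$ in $K$.
It contains $K_{a_i}$, so $[K:K']\le n$. The non-zero rows of the matrix are
indexed by $K\cdot(a_1,\dots,a_i)$, so $V_i$ is a constituent of
$\CC[K\cdot(a_1,\dots,a_i)]$. This module is induced from the $K'$-module
$\CC[K'\cdot(a_1,\dots,a_i)]$, on which $K'$ acts through a $2$-group on $i$
atoms. Lemma~\ref{lem:degree} gives $\dim V_i\le n\,2^{\kappa i}$. The non-zero
columns show likewise that $V_i$ is a constituent of
$\psi\otimes\CC[K\cdot(a_{i+1},\dots,a_n)]$, and hence that
$\dim V_i\le n\,2^{\kappa(n-i)}$. One of $i$ and $n-i$ is at most $n/2$, which
proves the claim.

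\paragraph*{Step 2: Separating $G$ from $K$.}
We build terms $t_i$ that carry $V_i$ and satisfy $|K\cdot t_i|\le2nd$, starting
with $t_0=o_1$. Given $t_{i-1}$, the module $V_i$ is a constituent of
$\CC[(K\cdot t_{i-1})\times\Omega]$, and so of the permutation module of one
orbit of $K$ on this product. That orbit contains a pair $(t_{i-1},a)$. The term
$\pr(t_{i-1},a)$ then carries $V_i$, and its orbit has size at most $2n^2d$.
Lemma~\ref{lem:compress} turns it into a term $t_i$ as required, with
\[
\sh{t_i}_K\le\sh{t_{i-1}}_K+O(n^3d).
\]
Since $t_n$ carries $\psi$, its stabiliser in $K$ lies in $G$.
Lemma~\ref{lem:double}(2) now gives a term $r$ with $K_r=G$ and
$\sh r=O(n^4d)$.

\paragraph*{Step 3: Realising $G$.}
Start with $t=t_D$. While $t$ realises a group $D'\le D$ that properly contains
$G$, choose $K\le D'$ in which $G$ has index two. Take $r$ from Step~2 and
replace $t$ by $\pr(t,r)$. The new term realises a proper subgroup of $D'$ that
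contains $G$. After fewer than $n$ rounds, $t$ realises $G$ and
$\sh t=O(n^5d)$. \qed
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}

\begin{proof}[of Lemma~\ref{lem:rank}]
Choose $M$ uniformly at random and fix $w\in\F_4^k$. Consider the bipartite graph
with sides $\{1,\dots,h\}$ and $\{h+1,\dots,k\}$ in which two indices on
opposite sides are adjacent when $w$ has different entries at them. An
independent set either lies in one side or is a set on which $w$ is constant. So
it has at most $\max\{h,\mu(w)\}$ vertices. By K\"onig's theorem there is a
matching of size $\nu=\min\{h,k-\mu(w)\}$.

Sort the matched pairs by the two entries of $w$ at their ends. There are at most
$12$ classes. This gives a square submatrix of $M_w$ of order $j\nu$ with at most
$12$ square diagonal blocks, each a non-zero scalar multiple of a submatrix of
$M$. Let $Q_l$ be its leading submatrix covering the first $l$ diagonal blocks,
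with $Q_0$ empty.

Let $Y_l$ be the $l$-th diagonal block, and condition on all entries of $M$
outside it. Take a non-singular submatrix of $Q_{l-1}$ of maximal order, border
it by the rows and columns of $Y_l$, and form the Schur complement. We obtain
\[
\rk Q_l\ \ge\ \rk Q_{l-1}+\rk(Y_l-C_l),
\]
where $C_l$ is a matrix over $\F_4$ determined by the conditioning.

The entries of $Y_l-C_l$ are independent, and each is uniform on two values. In a
subspace of codimension at least $\tau$, some $\tau$ coordinates are determined
by the others. So a row of $Y_l-C_l$ lies in a given such subspace with
probability at most $2^{-\tau}$. If $Y_l-C_l$ has corank at least $\tau$, then
some $\tau$ of its rows lie in the span of the remaining rows, and that span has
codimension at least $\tau$. This has probability at most $2^N2^{-\tau^2}$.

Take $\tau=\lceil3\sqrt N\rceil$. There are $4^k\le2^{4N}$ vectors $w$. The
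probability that some $w$ and $l$ give corank at least $\tau$ is therefore at
most $12\cdot2^{5N-9N}<1$. For any other $M$ all these coranks are less than
$3\sqrt N$, and summing over $l$ gives $\rk M_w\ge j\nu-36\sqrt N$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:parity}]
\begin{enumerate}
\item The group $Z_s$ contains all vectors of even weight and does not contain
$\pi_0$. So it is the hyperplane of vectors of even weight.

\item We first show that, if $r$ is not a leaf, then $L(r)$ is spanned by
vectors each of which is a parity of some child of $r$.

If the children $r_1,\dots,r_m$ form a list, then $Z_r=\bigcap_iZ_{r_i}$, so
$L(r)=\sum_iL(r_i)$. If they form a multiset, split it into multisets
$Y_1,\dots,Y_m$, putting two children together when they lie in the same
$Z$-orbit of trees. An element of $Z$ fixes $r$ iff it fixes every $Y_i$. Hence
$L(r)=\sum_iZ_{Y_i}^\perp$. Pick $r_i\in Y_i$. As $Z$ is abelian, $Z_{r_i}$ fixes
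every tree in the orbit of $r_i$, and so it fixes $Y_i$. Thus
$Z_{Y_i}^\perp\subseteq L(r_i)$, as required.

Now let $s'$ be a minimal subterm of $s$ with a parity $z$ of weight greater than
$\tau$. The parities of a leaf have weight at most one, so $s'$ is not a leaf. By
the above and by minimality, $z$ is a sum of vectors of $L(s')$ of weight at most
$\tau$. Consider the first partial sum of weight greater than $\tau$. Let $w'$ be
its last summand, and let $w$ be the preceding partial sum.

\item Let $g,g'\in B$ have projections $e,e'$. By~\eqref{eq:mult}, their
commutator is the element $c\in Z$ with
$c_i=v_i(e)\cdot u_i(e')+v_i(e')\cdot u_i(e)$. It fixes $s$, so
$\omega_w(e,e')=w\cdot c=0$. \qed
\end{enumerate}
\end{proof}

\begin{proof}[of Theorem~\ref{thm:dag}]
Let $G=G(E)$, and let $t$ be fixed by $G$ and not by $\pi_0$. By Root, and by
Descent with $\tau=h$, there are a subterm $s$ of $t$ and $w,w'\in L(s)$ of
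weight at most $h$ with $\wt(w+w')>h$.

Choose $\xi\in\F_4\setminus\F_2$ and put $z=w+\xi w'$. Each non-zero value of $z$
occurs only within the support of $w$, or only within that of $w'$. The value $0$
occurs only outside the support of $w+w'$. Hence $\mu(z)\le h$, and
Lemma~\ref{lem:rank} gives $\rk M_z\ge N-36\sqrt N$.

Let $S\subseteq E$ be the projection of $G_s$. By Isotropy, $\omega_w$ and
$\omega_{w'}$ vanish on $S$. So $\omega_z=\omega_w+\xi\omega_{w'}$ vanishes on
$S\otimes\F_4$, and $S$ has codimension at least $\rk M_z$. Since $G$ fixes $t$,
every member of $G\cdot s$ is a subterm of $t$. Therefore
\[
\sh t\ \ge\ [G:G_s]\ \ge\ [E:S]\ \ge\ 2^{N-36\sqrt N}.
\]

For item~1, note that $|G|=2^{2N+k-1}<2^{2N(j+1)/j}$. Fix $j$ with
$j/(2j+2)>1/2-\varepsilon$ and let $h$ tend to infinity. The orbits have at most
$2^{j+1}$ atoms. For item~2, take $j=1$ and $h=n/8$, and note that
$36/\sqrt8<13$. \qed
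\end{proof}

\begin{proof}[of Theorem~\ref{thm:tree}]
Choose an integer $r\ge3$ with $(r-2)/(r+1)\ge1-\varepsilon$, and set
\[
\ell=4r+2,\qquad \delta=\frac1{3\cdot4^{\ell}},\qquad j=\frac{\ell+1}{\delta}.
\]
These are constants, and $k=2h$ will be sufficiently large. Call a subspace
$\mathcal L\subseteq\F_2^k$ \emph{spread} if it has dimension $\ell$ and its
non-zero vectors have weights between $\delta k$ and $(1-\delta)k$. For such a
vector $w$, Lemma~\ref{lem:rank} gives
$\rk M_w\ge(\ell+1)k-36\sqrt{jh}\ge\ell k+1$. Hence
\begin{equation}\label{eq:spread}
\rk\omega_w\ \ge\ 2\ell k+2 .
\end{equation}

\paragraph*{Step 1: Choosing the group.}
We show that some linear map $\varphi:\F_2^{rk}\to E$ has the following property.
\begin{quote}
$(*)$ If $\mathcal L$ is spread, $T$ is a subspace of $\F_2^{rk}$, and $\omega_w$
vanishes on $\varphi(T)$ for all $w\in\mathcal L$, then $\dim T<2k$.
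\end{quote}
Choose $\varphi$ uniformly at random. Fix a spread $\mathcal L$ and $2k$ linearly
independent vectors of $\F_2^{rk}$. Their images $e_1,\dots,e_{2k}$ are
independent and uniform in $E$. For $0\le i\le k$, let $\Lambda_i$ be the span of
the linear forms $\omega_w(e_p,-)$ with $w\in\mathcal L$ and $p\le i$.

Say that step $i$ \emph{fails} if $\dim\Lambda_i<\dim\Lambda_{i-1}+\ell$. In that
case $\omega_w(e_i,-)\in\Lambda_{i-1}$ for some non-zero $w\in\mathcal L$.
By~\eqref{eq:spread}, this form is uniform on a space of dimension at least
$2\ell k+2$, whereas $\dim\Lambda_{i-1}\le\ell(k-1)$. So, whatever the earlier
vectors are, step $i$ fails with probability at most
\[
2^{\ell}\cdot2^{\ell(k-1)}\cdot2^{-2\ell k-2}=2^{-\ell k-2}.
\]
The probability that at least $k/2$ of the $k$ steps fail is then at most
$2^k\,2^{-(\ell k+2)k/2}=2^{-\ell k^2/2}$. If fewer steps fail, then
$\dim\Lambda_k\ge\ell k/2$. In that case $\Lambda_k$ annihilates all of
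$e_{k+1},\dots,e_{2k}$ with probability at most $2^{-\ell k^2/2}$.

Thus the forms $\omega_w$, $w\in\mathcal L$, all vanish on the span of
$e_1,\dots,e_{2k}$ with probability at most $2^{1-\ell k^2/2}$. There are at most
$2^{\ell k}$ choices of $\mathcal L$ and at most $2^{2rk^2}$ choices of the
vectors. Since $\ell/2=2r+1$, property $(*)$ fails with probability at most
$2^{\ell k+1-k^2}<1$.

Fix $\varphi$ satisfying $(*)$, and let $G=G(\im\varphi)$. Then
$|G|<2^{(r+1)k}$.

\paragraph*{Step 2: Finding a path with many parities.}
Let $t$ be fixed by $G$ and not by $\pi_0$. Put $\tau_i=k/4^i$ for
$1\le i\le\ell$; these numbers are at least $1$ for large $k$. Starting from Root,
apply Descent successively with $\tau_1,\dots,\tau_\ell$, each time inside the
subterm just found. We obtain subterms $s_1,\dots,s_\ell$ of $t$, each a subterm
of the previous one or equal to it, and vectors $w_i\in L(s_i)$ with
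\[
\tau_i<\wt(w_i)\le2\tau_i .
\]
Consider the sum of a non-empty subfamily of these vectors, with least index $i$.
Its weight is greater than $\tau_i-2\sum_{p>i}\tau_p\ge\tau_i/3\ge\delta k$, and
it is at most $2\sum_p\tau_p\le2k/3$. Hence $w_1,\dots,w_\ell$ span a spread
subspace $\mathcal L$.

\paragraph*{Step 3: Counting paths.}
Choose a path from the root of $t$ through occurrences of $s_1,\dots,s_\ell$, and
let $P$ be the sequence of subterms along it. For $g\in G$ we have $g\cdot t=t$,
so $g\cdot P$ is again the sequence of subterms along a path from the root.
Different sequences end at different nodes. Therefore $|t|\ge[G:G_P]$.

The group $G_P$ fixes every $s_i$. Let $S\subseteq\im\varphi$ be its projection.
By Isotropy each $\omega_{w_i}$ vanishes on $S$, and so does $\omega_w$ for every
$w\in\mathcal L$, by linearity in $w$. By $(*)$, $\dim\varphi^{-1}(S)<2k$. It
follows that
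\[
|t|\ \ge\ [G:G_P]\ \ge\ [\im\varphi:S]\ =\ [\F_2^{rk}:\varphi^{-1}(S)]
\ >\ 2^{(r-2)k}\ \ge\ |G|^{1-\varepsilon}.
\]
Such a term $t$ exists, so the same inequalities give $|G|>2^{(r-2)k}$. Since
$n=2^{j+1}k$, we have $|G|=2^{\Theta_\varepsilon(n)}$, and the orbits of $G$ have
at most $2^{j+1}$ atoms. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:main}]
For the upper bounds, apply Theorem~\ref{thm:ground}(2) to the terms given for the
$2$-groups $G_X^*$ by Lemma~\ref{lem:double}(3) and by Theorem~\ref{thm:upper}.
The judgements of Theorems~\ref{thm:dag} and~\ref{thm:tree} have
$\lambda=n^{O(1)}$ and, for each fixed $\varepsilon$, groups of order exponential
in $n$. For them, a factor $\lambda^{O(1)}2^{o(n)}$ is both $2^{o(n)}$ and
$|G|^{o(1)}$. A smaller exponent would thus contradict one of these theorems, for
$\varepsilon$ small enough. \qed
\end{proof}

\end{document}
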